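# Error-free lattice expressions of explicit linear MPC in time polynomial in the number of affine laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the control law of every linear model predictive control (MPC) problem is shown to have an error-free lattice expression, formed from affine functions by nested maxima and minima alone, whose size is polynomial in the problem data and in the number $M$ of distinct affine laws. The expression is constructed in polynomial time by re-sampling, from at most $M-1$ counterexamples, whatever the state dimension and the number of critical regions. It is nested, and it uses auxiliary affine functions besides the laws. Both features are proved necessary, since giving up either one can cost exponential size. The counterexamples are also necessary unless $\mathrm P=\mathrm{NP}$. Finally, a controller that can only be sampled is considered. If it has disjunctive and conjunctive lattice expressions with $s$ terms in total, an error-free expression is obtained in time quasi-polynomial in $M$ and $s$ and polynomial in the dimension.

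## 1 Introduction

The optimal input of a linear MPC problem is a continuous piecewise affine (PWA) function of the state [1]. Explicit MPC computes this function offline, and its main obstacle is the number of critical regions. Many regions share one affine law, however, so the number $M$ of distinct laws is often far smaller. Lattice PWA expressions exploit this by combining the laws through maxima and minima, without storing regions [2–4]. The classical constructions still start from the regions, and their general size bound in dimension $n$ is $M^{O(n)}$.

Xu, Lou, De Schutter and Xiong [5] proposed to avoid the regions altogether. They build a disjunctive and a conjunctive expression from sample points and re-sample along line segments to find missing laws. The result is error-free if every law has been sampled and the two expressions coincide, and the second condition is tested statistically. The cost is polynomial in the number of samples, but no bound on the necessary number of samples is given. This leaves open whether an error-free lattice expression can be obtained at a cost governed by $M$.

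Another line of work uses neural networks. The exact constructions in [6, 7] start from the explicit solution, while the bounds in [8] concern approximation. Recently, polynomial-size $(\max,+,-)$ circuits were obtained for efficiently computable piecewise linear functions with short integer coefficients [9]. These circuits add and subtract intermediate results, so they are not lattice expressions.

Recovery from samples has also been studied in learning theory, for instance for polyhedra [10] and for shallow networks in general position [11]. Bshouty [12] learns every Boolean function with short disjunctive and conjunctive forms. His method queries arbitrary truth assignments. It does not apply here, because most sign patterns of $M$ affine functions occur at no state.

In this paper the question is answered for every linear MPC problem. An error-free lattice expression is computed in time polynomial in $M$ and the data, from at most $M-1$ counterexamples (Theorem 1). Every such expression has size at least $M$. The positive answer requires a change of format: expressions built from the laws alone, and two-level expressions built from any affine functions, can be exponentially large (Theorem 2). The counterexamples cannot be dispensed with unless $\mathrm P=\mathrm{NP}$ (Theorem 3). When only samples are available, quasi-polynomial time suffices as soon as both two-level expressions sought in [5] can be short (Theorem 4).

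Section 2 fixes the problem and the notation. Section 3 gives the nested approximation and the re-sampling procedure. Section 4 analyzes their error and complexity and proves the lower bounds. Section 5 treats approximation from sample points only, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Explicit linear MPC problem

Eliminating the predicted states from a linear MPC problem with quadratic cost and polyhedral constraints gives the quadratic program (QP)

$$\min_U\ \tfrac12U^THU+x^TFU\quad\text{s.t.}\quad GU\le w+Ex,\tag{1}$$

where $H\succ0$ and $x\in\mathbb R^n$ is the current state. The domain of interest $\Omega$ is a full-dimensional polytope on which (1) is feasible, and $\Omega^\circ$ is its interior. All data are rational. Their total bit length, including the inequalities of $\Omega$, is $L$. No constraint qualification is assumed.

Let $f(x)$ be the first component of the optimizer; further inputs are treated in the same way. The function $f$ is continuous PWA [1], and its value at a rational point is computable exactly in polynomial time [13].

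**Definition 1.** A *local law* is an affine function that equals $f$ on a nonempty open subset of $\Omega$. The number of local laws is $M$. A *unique order (UO) region* is a connected component of the set of points of $\Omega^\circ$ at which all local laws take different values.

At every point of $\Omega$, $f$ takes the value of some local law. By continuity, it equals a single law on each UO region.

Each local law is obtained from a nonsingular Karush–Kuhn–Tucker system. Cramer's rule therefore gives a computable number $b=\mathrm{poly}(L)$ such that every local law has the form $(a^Tx+a_0)/a_1$, with integer entries of absolute value at most $2^b$. We take $b$ large enough to bound the inequalities of $\Omega$ in the same way.

### 2.2 Lattice PWA expressions

**Definition 2.** A *lattice expression* is a finite sequence of functions, each of which is affine (a *literal*) or is the maximum or minimum of two earlier members. Its *size* is its length, and its value is its last member. It is *error-free* if this value equals $f$ on $\Omega$. A *counterexample* is a rational point of $\Omega$ at which the two differ.

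The *two-level* expressions are the disjunctive ones, which are maxima of minima of literals, and the conjunctive ones, which are minima of maxima. The inner minima or maxima are called *terms*.

By continuity, an expression without counterexamples is error-free. Running times below are also polynomial in the bit length of the counterexamples, and we do not repeat this.

An expression always takes the value of one of its literals, and finitely many hyperplanes cannot cover an open set. Hence

$$\text{every local law is a literal of every error-free expression.}\tag{2}$$

In [5], the disjunctive term of a sample point is the minimum of all sampled laws that are at least $f$ at that point. This can be wasteful even for simple problems.

**Example 1.** On $\Omega=[-2,2]^n$, minimize $u^2+v^2$ subject to $u+v\ge2$ and $v\ge1\pm x_i$ for all $i$. The optimal $u$ is $f(x)=\max\{0,1-\|x\|_\infty\}$. It has $2n+1$ local laws, a disjunctive expression with two terms, and a conjunctive expression with $2n$ terms.

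Suppose the sampled disjunctive expression is error-free. By (2), all laws have been sampled. For $\sigma\in\{\pm1\}^n$, a term that equals $f$ at $2\sigma$ must omit every law $1-\sigma_ix_i$. Its sample point $y$ then satisfies $1-\sigma_iy_i<f(y)$ for all $i$, which forces $f(y)=0$ and $\sigma_iy_i>1$. At least $2^n$ sample points are therefore required.

## 3 Nested lattice PWA approximation of the control law

### 3.1 Generation of sample points

Sample points must avoid hyperplanes that are not yet known. The usual lexicographic perturbation achieves this.

**Lemma 1.** Given rational vectors $z,d_1,\dots,d_r$ and an integer $\beta$, a rational $\varepsilon_0>0$ with the following property can be computed in time polynomial in $\beta$ and their bit length. Let $h$ be any affine function with integer coefficients bounded by $2^\beta$, let $\sigma_i=\pm1$, and let $0<\varepsilon\le\varepsilon_0$. Then $h(z+\sum_i\varepsilon^i\sigma_id_i)$ has the sign of the first nonzero number among

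$$h(z),\quad\sigma_1\nabla h^Td_1,\quad\dots,\quad\sigma_r\nabla h^Td_r,$$

and it is zero if they all vanish.

**Proof.** Let $D$ be a common denominator of the vectors. The nonzero numbers in the list have absolute values between $1/D$ and a bound $B\ge1$ of polynomial bit length. For $\varepsilon\le1/(3BD)$, the first nonzero summand exceeds all later ones together. ∎

In particular, perturbing along a basis of an affine subspace avoids all such hyperplanes that do not contain the subspace, and preserves all such strict inequalities.

**Lemma 2.** For rational $x\in\Omega$, a local law $\ell$ with $\ell(x)=f(x)$ can be computed from $n+1$ values of $f$ in polynomial time.

**Proof.** Take a rational $c\in\Omega^\circ$ and apply Lemma 1 at $x$, with directions $c-x,e_1,\dots,e_n$ and $\beta=2b+1$. The resulting point $x'$ lies in a UO region whose closure contains $x$. Lemma 1 also gives points $x'+\varepsilon e_i$ in that region. Interpolate $f$ at these $n+1$ points. ∎

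### 3.2 Lattice PWA approximation based on sampled laws

Let $\mathcal L=\{\ell_1,\dots,\ell_k\}$ be the local laws sampled so far. The *label* of a point $(x,t)\in\Omega\times\mathbb R$ is $\lambda(x,t)=1$ if $f(x)>t$, and $0$ otherwise. If $t$ differs from every $\ell_j(x)$, the *pattern* of the point is

$$\pi(x,t)=\big(\operatorname{sign}(\ell_j(x)-t)\big)_{j=1}^k.$$

A *classifier* is a function $C:\{\pm1\}^k\to\{0,1\}$. It is *correct at* $x$ if $f(x)$ is one of the values $\ell_j(x)$, and $C(\pi(x,t))=\lambda(x,t)$ whenever the pattern is defined.

A monotone circuit for a correct classifier gives a lattice expression at once, by replacing AND with min and OR with max. Negations spoil this near ties, much as they cause hazards in Boolean circuits [14]. The next lemma removes the difficulty by testing several thresholds, one of which is far from every tie.

**Lemma 3.** From any Boolean circuit of size $S$ for a classifier $C$, one can construct in polynomial time a lattice expression $\hat f$ of size $O(k^3(S+k))$ such that $\hat f(x)=f(x)$ wherever $C$ is correct.

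**Proof.** Move the negations to the inputs by De Morgan's laws, which at most doubles the size. Replace AND by min, OR by max, input $p$ by $\ell_p(x)-t$, and its negation by $t-\ell_p(x)$. Call the resulting continuous function $\Gamma(x,t)$. For $1\le i,j\le k$ and $0\le r\le k$, put

$$t_{ijr}=\ell_j+\frac rk(\ell_i-\ell_j),\qquad E_{ijr}(x)=\ell_i(x)+2k\,\Gamma\big(x,t_{ijr}(x)\big).$$

For fixed $x$, the map $y\mapsto\ell_i(x)+2ky$ is increasing, so it commutes with max and min. Thus $E_{ijr}$ is a lattice expression of size $O(S+k)$ with the literals

$$\ell_i\pm2\big(k\ell_p-r\ell_i-(k-r)\ell_j\big),\qquad p=1,\dots,k.\tag{3}$$

Define

$$\hat f=\max_iT_i,\qquad T_i=\min\Big\{\ell_i,\ \min_j\max\big\{\ell_j,\ \min_rE_{ijr}\big\}\Big\}.\tag{4}$$

This expression has the stated size.

Fix a state at which $C$ is correct and omit it from the notation. Let $\mu(t)=\min_p|\ell_p-t|$. If $\mu(t)>0$, each gate takes one of the values $\pm(\ell_p-t)$, and it is positive exactly when the Boolean gate is true. Correctness, together with continuity in $t$, gives

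$$\Gamma(t)\ge0\ \text{ for }t\le f,\qquad\Gamma(t)\le-\mu(t)\ \text{ for }t\ge f.\tag{5}$$

We distinguish three cases.

*Case $\ell_i<f$.* Then $T_i\le\ell_i<f$.

*Case $\ell_i=f$.* If $\ell_j\ge\ell_i$, the $j$-th maximum in $T_i$ is at least $\ell_i$. If $\ell_j<\ell_i$, then all $t_{ijr}\le f$, so all $E_{ijr}\ge\ell_i$ by (5). Hence $T_i=f$.

*Case $\ell_i>f$.* Choose $j$ with $\ell_j=f$ and set $\Delta=\ell_i-\ell_j$. The $k+1$ thresholds $t_{ijr}$ are at least $f$ and are spaced $\Delta/k$ apart. Each of the $k$ values $\ell_p$ is at distance less than $\Delta/(2k)$ from at most one of them. So some $r$ has $\mu(t_{ijr})\ge\Delta/(2k)$. By (5), $E_{ijr}\le\ell_i-\Delta=f$. The $j$-th maximum then equals $f$, and $T_i\le f$.

The second case occurs for some $i$, so $\hat f=f$. ∎

### 3.3 Re-sampling

As in [5], missing laws are sought on line segments. Here the segments lie in $\Omega\times\mathbb R$. A *conflict* is a pair of rational points with the same pattern and different labels.

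**Lemma 4.** From a conflict, a local law outside $\mathcal L$ can be computed in polynomial time, using only values of $f$.

**Proof.** Let $(x_\theta,t_\theta)$, $0\le\theta\le1$, be the segment joining the two points. Each $\ell_j(x_\theta)-t_\theta$ keeps its sign. Its absolute value is therefore at least $\mu>0$, the least such value at the two endpoints.

The function $g(\theta)=f(x_\theta)-t_\theta$ is positive at one end and nonpositive at the other. Both $\mu$ and a Lipschitz constant of $g$ have polynomial bit length. Hence bisection reaches a point with $|g(\theta)|<\mu$ after polynomially many steps. There $f(x_\theta)\ne\ell_j(x_\theta)$ for all $j$, so Lemma 2 returns a new law. ∎

**Lemma 5.** From a counterexample $x$ to (4), one can compute in polynomial time either a local law outside $\mathcal L$, or a rational $t$ with $C(\pi(x,t))\ne\lambda(x,t)$.

**Proof.** If $f(x)$ is none of the values $\ell_j(x)$, apply Lemma 2. Otherwise, these values divide $\mathbb R$ into at most $k+1$ open intervals, on each of which pattern and label are constant. By Lemma 3, the classifier is wrong on one of them. Test one point in each. ∎

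It remains to choose the classifier. Given a pattern $\pi$, use a fixed linear programming algorithm to find a rational point $z_\pi\in\Omega^\circ\times\mathbb R$ with that pattern. Solve (1) at its state and set

$$C_{\mathcal L}(\pi)=\lambda(z_\pi).\tag{6}$$

If there is no such point, set $C_{\mathcal L}(\pi)=0$. This computation has a $k$-bit input and takes time $\mathrm{poly}(k,L)$. A deterministic computation can be converted into a Boolean circuit in time polynomial in its running time [15, Chapter 6]. So a circuit for $C_{\mathcal L}$ can be constructed in time $\mathrm{poly}(k,L)$.

**Algorithm 1.** Construction of the nested lattice PWA approximation.

*Input:* Problem (1), the domain $\Omega$, and a source of counterexamples.
*Output:* A lattice expression $\hat f$.

1. Initialize $\mathcal L$ with one local law, using Lemma 2.
2. Construct $\hat f$ from (4) and (6). If no counterexample is supplied, stop.
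3. Apply Lemma 5 to the counterexample $x$. If it returns a threshold $t$, apply Lemma 4 to the conflict formed by $(x,t)$ and $z_{\pi(x,t)}$.
4. Add the new law to $\mathcal L$ and return to step 2.

## 4 Approximation error and computational complexity

### 4.1 Error-free approximation in polynomial time

**Theorem 1.** The following hold for every linear MPC problem (1).

1. The control law has an error-free lattice expression of size $\mathrm{poly}(M,L)$, with $O(M^4)$ distinct literals. It is computable from the data and the list of local laws in time $\mathrm{poly}(M,L)$.
2. Without this list, Algorithm 1 receives at most $M-1$ counterexamples, however they are chosen, and runs in total time $\mathrm{poly}(M,L)$. If a counterexample is supplied whenever one exists, its output is error-free.

**Proof.** Suppose that step 3 obtains a threshold $t$, and let $\pi=\pi(x,t)$. Then $\lambda(z_\pi)=C_{\mathcal L}(\pi)\ne\lambda(x,t)$, so the two points do form a conflict. Thus every counterexample adds a local law to $\mathcal L$, which can happen at most $M-1$ times. Each pass takes time $\mathrm{poly}(M,L)$ by Lemmas 2–5. Bit lengths do not accumulate, because only local laws are carried between passes. This proves part 2.

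If $\mathcal L$ contains all local laws, a counterexample to (4) with the classifier (6) would yield yet another one. So the expression is error-free. Its literals are the laws and the functions (3), which proves part 1. ∎

Thus the assumption of [5] that all laws have been sampled is sufficient by itself. No comparison of two expressions is needed. The assumption can in turn be replaced by validation, using Angluin's conversion of counterexamples into random tests [16].

**Corollary 1.** Let $\mathbb P$ be any distribution on rational states in $\Omega$, and let $0<\epsilon,\delta<1$. Seek a counterexample to the $j$-th expression among $\lceil\epsilon^{-1}\ln(j(j+1)/\delta)\rceil$ fresh samples. Then Algorithm 1 draws at most

$$M\left\lceil\epsilon^{-1}\ln\frac{M(M+1)}\delta\right\rceil$$

samples. With probability at least $1-\delta$, its output satisfies $\mathbb P[\hat f(x)=f(x)]\ge1-\epsilon$.

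**Proof.** At most $M$ expressions are tested. If the $j$-th has error probability above $\epsilon$, it passes with probability at most $\delta/(j(j+1))$. These bounds sum to at most $\delta$. ∎

**Remark 1.** The proofs use only continuity, the bound $b$, and polynomial-time evaluation. Theorem 1 therefore holds for every continuous PWA function on $\Omega$ with these properties.

### 4.2 Necessity of nesting and of auxiliary literals

The lower bounds use the exact regularization of linear programs [17] to construct MPC problems.

**Lemma 6.** Let the linear program $\min\{c^TU:GU\le w+Ex\}$ have $p$ variables and include the bounds $\|U\|_\infty\le\rho$. Suppose that it is feasible for each $x\in\Omega$, and that all its optimizers have the same first component $\varphi(x)$. Then one can construct in polynomial time a single-input MPC problem, with a stable time-invariant plant and stage cost $u^2$, whose control law is $\varphi(x)+\kappa$ for a known constant $\kappa$.

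**Proof.** Hoffman's bound [18] gives a number $\eta$, depending only on $G$ and $c$, such that a feasible $U$ with optimality gap $\Delta$ is within sup-distance $\eta\Delta$ of an optimizer $U'$. By the usual determinant estimates, such an $\eta$ is computable in polynomial time. Then $\|U'\|_2^2-\|U\|_2^2\le2p\rho\eta\Delta$. For $K>2p\rho\eta$, the feasible minimizer of $\|U\|_2^2+Kc^TU$ must therefore have $\Delta=0$.

Substituting $V=U+Kc/2$ gives the problem $\min\{\|V\|_2^2:GV\le w'+Ex\}$. Take a plant with state $(x,\xi)$, where $x$ is halved at each step and $\xi\in\mathbb R^p$ is a shift register fed by the input. Use horizon $p$ and the terminal constraint $G\xi\le w'+2^pEx$. The terminal register contains exactly the input sequence. So the first input is $\varphi(x)+Kc_1/2$. ∎

The law does not depend on the initial register. We take the domain $\Omega\times[0,1]^p$, and set $\xi=0$ when proving lower bounds on expressions.

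We also use the following result. Every monotone Boolean circuit that decides whether a bipartite graph with $\nu+\nu$ vertices has a perfect matching has size at least $2^{\nu^c}$, for a constant $c>0$ and all large $\nu$ [19]. A superpolynomial bound was first proved by Razborov [20].

**Theorem 2.** There are single-input linear MPC problems with $M=\nu^2$ and $L=\mathrm{poly}(\nu)$ for which the following hold.

1. Every error-free lattice expression whose literals are local laws has size at least $2^{\nu^c}$ for large $\nu$, however it is nested.
2. With arbitrary literals, every error-free disjunctive expression has at least $\nu!$ terms, and every conjunctive one has at least $\binom{2\nu}{\nu+1}$ terms.

**Proof.** On $\Omega=[0,1]^{\nu\times\nu}$, let

$$\varphi(x)=\max_\omega\min_ix_{i\omega(i)},\qquad a(x,t)=\min_\omega\sum_i\max\{0,t-x_{i\omega(i)}\},$$

where $\omega$ runs over permutations. The local laws of $\varphi$ are the $\nu^2$ entries $x_e$. Every permutation selects an entry that is at most $\varphi(x)$, so $t-a(x,t)\le\varphi(x)$. Equality holds at $t=\varphi(x)$, which is an entry of $x$. Thus

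$$\varphi(x)=\max_e\big(x_e-a(x,x_e)\big).$$

With all variables in $[-2,2]$, minimize $y+2\sum c_{eij}$ subject to

$$c_{eij}\ge0,\quad c_{eij}\ge x_e-x_{ij},\quad\alpha_{ei}+\beta_{ej}\le c_{eij},\quad y\ge x_e-\sum_i\alpha_{ei}-\sum_j\beta_{ej}.$$

Let $c^*_{eij}=\max\{0,x_e-x_{ij}\}$ and $\Delta=\sum(c_{eij}-c^*_{eij})\ge0$. Weak duality for the assignment problem gives $y\ge\varphi(x)-\Delta$. The objective is therefore at least $\varphi(x)+2\sum c^*_{eij}+\Delta$.

An assignment problem with costs in $[0,1]$ has optimal dual variables in $[-1,1]$, so $c=c^*$ and $y=\varphi(x)$ can be attained. Every optimizer thus has $y=\varphi(x)$. Lemma 6 supplies the MPC problem, and we subtract $\kappa$ from all literals.

For part 1, restrict $x$ to zero–one matrices. An expression in the literals $x_e$ becomes a monotone circuit for perfect matching.

For part 2, a disjunctive term is concave and at most $\varphi$. We have $\varphi=1$ at each permutation matrix, and $\varphi=1/2$ at the midpoint of two different ones. So a term attains $\varphi$ at no more than one permutation matrix.

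A conjunctive term is convex and at least $\varphi$. Consider the $\binom{2\nu}{\nu+1}$ matrices that are zero on a block $I\times J$ with $|I|+|J|=\nu+1$, and one elsewhere. By Hall's theorem, $\varphi=0$ at each of them. The zero block of the midpoint of two of them has side lengths summing to at most $\nu$, so $\varphi\ge1/2$ there. Again, each matrix needs its own term. ∎

By Theorem 1, the same control laws have nested expressions of polynomial size once the literals (3) are allowed.

### 4.3 Necessity of validation

**Theorem 3.** Deciding whether a given list contains all local laws is coNP-hard. Moreover, unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm computes an error-free lattice expression from the data alone in time $\mathrm{poly}(M,L)$.

**Proof.** Take a Boolean formula in conjunctive normal form. On $[-2,2]^n$, replace its variables and their negations by $x_i$ and $-x_i$, OR by max, and AND by min. Call the result $q(x)$, and put

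$$\varphi(x)=\min\Big\{\max\{0,q(x)\},\ \tfrac12+\sum_i2^{-i-1}\min\{1,\max\{-1,x_i\}\}\Big\}.$$

If the formula is unsatisfiable, then $q\le0$ and $\varphi\equiv0$. If $\sigma\in\{\pm1\}^n$ satisfies it, then on the box $1<\sigma_ix_i<2$ the function $\varphi$ is the positive constant $\frac12+\sum_i2^{-i-1}\sigma_i$. This constant determines $\sigma$.

We realize $\varphi$ by a linear program, in the spirit of [21]. It is computed by gates $z_1,\dots,z_p$. Each gate is a maximum or minimum of affine functions of $x$ and earlier gates, and is 1-Lipschitz in the earlier gates in the sup-norm.

For a maximum gate, require $z_j$ to be at least each argument and set $\tau_j=1$. For a minimum gate, reverse the inequalities and set $\tau_j=-1$. Impose $|z_j|\le3$ and minimize $\sum_j3^{-j}\tau_jz_j$.

Let $z^*$ be the true gate values. For a feasible $z$, let $s_j\ge0$ be the distance from $z_j$ to the maximum or minimum of its arguments. Induction gives $|z_j-z_j^*|\le\sum_{i\le j}s_i$, and hence $\tau_j(z_j-z_j^*)\ge s_j-\sum_{i<j}s_i$. The objective thus exceeds that of $z^*$ by at least $\frac12\sum_j3^{-j}s_j$. So $z^*$ is the unique optimizer, and Lemma 6 applies with the output gate listed first.

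The list $\{\kappa\}$ contains all local laws exactly when the formula is unsatisfiable. This proves the first claim.

For the second, run the supposed algorithm for the time allowed when $M=1$. If it does not stop, then $M>1$ and the formula is satisfiable. If it stops, then by (2) the formula is satisfiable exactly when one of the constant literals of the output encodes a satisfying assignment. This can be checked in polynomial time. ∎

## 5 Lattice PWA approximation from sample points only

The classifier (6) uses the QP itself. In this section, $f$ is any continuous PWA function on $\Omega$ that is available only through its values. Bounds $M$, $b$ and $s\ge2$ are given, where $s$ is as follows.

**Assumption 1.** The function $f$ has a disjunctive and a conjunctive expression with at most $s$ terms in total. These expressions are unknown, and their literals are arbitrary.

Put $Z=\Omega^\circ\times\mathbb R$. A disjunctive term defines a *cell* in $Z$ by the constraints $\ell(x)-t>0$, one for each of its literals. A conjunctive term defines a cell by the constraints $t-\ell(x)>0$. The label is $1$ on cells of the first kind and $0$ on cells of the second kind. Together the cells cover $Z$ outside the graph of $f$. Cells of one kind may overlap arbitrarily.

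The label will be predicted by adding up its jumps along a segment. Those jumps are predicted in the same way, inside the hyperplanes that the segment crosses. The main task is to show that this recursion needs only depth $O(\log^2s)$, despite the overlaps.

### 5.1 Jumps along line segments

The functions $\ell(x)-t$ with $\ell\in\mathcal L$, and the open half-spaces they bound, are called *known*. A *flag* is a sequence $\Phi=(h_1,\dots,h_d)$ of known functions with linearly independent gradients. Its common zero set is $F_\Phi$.

A *$\Phi$-face* is a connected component of $Z\cap F_\Phi$ after removing the known hyperplanes that do not contain $F_\Phi$. It is stored as a sign vector. The faces of the empty flag are the realizable patterns.

Choose vectors $v_j$ with $\nabla h_i^Tv_j=\delta_{ij}$. For $z\in Z\cap F_\Phi$ and $\sigma\in\{\pm1\}^d$, put

$$z_\sigma=z+\sum_{i=1}^d\varepsilon^{d+1-i}\sigma_iv_i,$$

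with $\varepsilon>0$ sufficiently small. A nonzero affine function that vanishes on $F_\Phi$ has the form $h=\sum_{i\le p}\alpha_ih_i$ with $\alpha_p\ne0$. We call $p$ its *level*. Then

$$\operatorname{sign}h(z_\sigma)=\begin{cases}\sigma_p\operatorname{sign}\alpha_p&\text{if $h$ has level $p$,}\\ \operatorname{sign}h(z)&\text{if }h(z)\ne0.\end{cases}\tag{7}$$

Call $z$ *generic* if every graph of a local law that passes through $z$ contains $F_\Phi$, whether or not that law is known. For generic $z$, define the *jump*

$$J_\Phi(z)=\sum_{\sigma\in\{\pm1\}^d}\sigma_1\cdots\sigma_d\,\lambda(z_\sigma).\tag{8}$$

Such alternating sums over flags go back to [22]. By (7), the jump does not depend on the small $\varepsilon$, and it is constant near $z$ in $F_\Phi$.

For each $\Phi$-face $G$, fix a generic point $z_G\in G$ by linear programming and Lemma 1, and write $J_\Phi(G)=J_\Phi(z_G)$. Lemma 1 also supplies $\varepsilon$, so this number is measured with $2^d$ samples. For the empty flag it equals $\lambda(z_G)$.

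**Lemma 7.** Given $\Phi$-faces $G'$ and $G$, one can compute, in polynomial time and without sampling, known functions $g_1,\dots,g_r$ with $r\le M$ and $(\Phi,g_i)$-faces $E_i$ with the following properties.

1. Each $g_i$ has opposite signs on $G'$ and $G$. Each $E_i$ lies in every known half-space that contains both $G'$ and $G$.
2. Let $\tau_i$ be the sign of $g_i$ on $G$. Unless the samples used for these jumps contain a conflict,

$$J_\Phi(G)=J_\Phi(G')+\sum_{i=1}^r\tau_iJ_{(\Phi,g_i)}(E_i).\tag{9}$$

**Proof.** Join $z'\in G'$ to $z\in G$. Two known functions $g,g'$ that are not proportional on $F_\Phi$ can vanish at the same point of the segment only if $g(z')g'(z)-g'(z')g(z)=0$. This is a nontrivial affine equation for $z\in F_\Phi$, so Lemma 1 lets us avoid all such coincidences.

Let $G'=G_0,\dots,G_r=G$ be the faces met by the segment. Let $g_i$ change sign at the $i$-th crossing point, and let $E_i$ be the $(\Phi,g_i)$-face containing that point. Part 1 follows from convexity.

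By (7), the sample for $E_i$ with signs $(\sigma,\tau_i)$ has the pattern of $(z_{G_i})_\sigma$. The sample with signs $(\sigma,-\tau_i)$ has the pattern of $(z_{G_{i-1}})_\sigma$.

If there is no conflict, the sampled labels are a function $\Lambda$ of the patterns. Put $S_i=\sum_\sigma\sigma_1\cdots\sigma_d\,\Lambda\big(\pi((z_{G_i})_\sigma)\big)$. Then $\tau_iJ_{(\Phi,g_i)}(E_i)=S_i-S_{i-1}$, while $S_0=J_\Phi(G')$ and $S_r=J_\Phi(G)$. Summation gives (9). ∎

### 5.2 Weights of the terms

A *domain* for $\Phi$ is an intersection $D$ of $Z\cap F_\Phi$ with known half-spaces. A known function *cuts* $D$ if it takes both signs there.

A generic point is *regular* if every cell constraint that vanishes at it vanishes on all of $F_\Phi$. Regular points are dense in $D$. A cell $P$ is *alive* in $D$ if $z_\sigma\in P$ for some regular $z\in D$ and some $\sigma$.

Let $o_\Phi(P)$ be the number of different levels among those constraints of $P$ that vanish on $F_\Phi$. Define

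$$W(\Phi,D)=\sum_{P\text{ alive in }D}2^{o_\Phi(P)}.$$

This weight is used only in the analysis. It cannot increase when $D$ shrinks.

**Lemma 8.** Let $\Phi$ have length $d$, and write $W=W(\Phi,D)$.

1. If $W<1$, then $D$ is empty. If $W\le2^\rho$ for an integer $\rho\ge0$ with $\rho^2<d$, then $J_\Phi$ vanishes on all faces in $D$.
2. If $h$ cuts $D$, there are numbers $w^+,w^-\ge0$ such that

$$W\big((\Phi,h),D\cap\{h=0\}\big)\le W+w^++w^-,$$
$$W\big(\Phi,D\cap\{\pm h>0\}\big)\le W-w^\mp.$$

**Proof.** Fix a regular $z\in D$. Each $z_\sigma$ lies off the graph of $f$ and hence in a cell, so $W\ge1$. By (7), the set $\{\sigma:z_\sigma\in P\}$ is either empty or a subcube with $o_\Phi(P)$ fixed coordinates. If $W\le2^\rho$, the cube is therefore covered by subcubes of constant label, each fixing at most $\rho$ coordinates.

We apply the standard certificate argument [23]. As long as subcubes of both labels agree with the coordinates read so far, choose one with label $1$ and read its fixed coordinates. Every remaining subcube with label $0$ is disjoint from it, so at least one more of its fixed coordinates is read. After at most $\rho$ rounds, the label is determined.

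This gives a decision tree for $\sigma\mapsto\lambda(z_\sigma)$ of depth at most $\rho^2<d$. Each leaf has a free coordinate and so contributes zero to (8). Thus $J_\Phi$ vanishes at regular points of $D$, and by local constancy it vanishes at all generic points of $D$.

For part 2, let $w^\pm$ be the total weight of the alive cells having a constraint that restricts on $F_\Phi$ to a positive multiple of $\pm h$. These cells are not alive on the opposite side of $h$. This gives the second inequality.

Suppose that a cell is alive for $(\Phi,h)$, as witnessed by $z$ and the signs $(\sigma,\sigma')$. For small $\eta>0$, the point $z+\eta\sigma'v_{d+1}$ is regular in $D$, and by (7) it shows that the cell is alive for $\Phi$. The weight of the cell doubles if it has a constraint of level $d+1$, and is otherwise unchanged. The cells whose weight doubles are counted in $w^++w^-$. This gives the first inequality. ∎

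So a hyperplane either increases the weight only slightly, or has a side of substantially smaller weight. Splitting in the second case follows [24, 25]. Since the weights are unknown, both options are tried, using ranks as in online learning of decision lists [26].

### 5.3 Prediction and re-sampling

Define

$$B_0=0,\qquad A_q=1+MB_{q-1},\qquad B_q=(2M+1)(M+1)(A_q+1).$$

By induction, $B_q+1\le(13M^3)^q$.

**Algorithm 2.** The predictor $\mathcal P(\Phi,q)$.

*Input:* A $\Phi$-face $G$.
*Output:* A prediction of $J_\Phi(G)$.

For $q=0$, predict $0$ and ignore corrections. For $q\ge1$, keep the following rules. Each has a rank, initially $1$, and a counter, initially $0$.

- Each known half-space has a *half-space rule*, which applies to the faces inside it. The rule uses its own copy of $\mathcal P(\Phi,q-1)$.
- The *segment rule* applies to every face. It owns a copy of $\mathcal P((\Phi,h),q-1)$ for every extension of the flag. It predicts $0$ until it has stored an anchor $G'$ with its jump. Afterwards it evaluates (9), using the predictions of these copies for the faces $E_i$.

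To predict, use the applicable rule of least rank, with ties broken in a fixed order. To correct a wrong prediction at $G$, proceed as follows.

1. If a half-space rule was used, correct its copy at $G$.
2. If the segment rule was used without an anchor, store $G$ and $J_\Phi(G)$.
3. If it was used with an anchor, measure all jumps in (9). If a conflict appears, abort the whole correction. Otherwise Lemma 7 shows that some $E_i$ was mispredicted. Correct that one copy at $E_i$.
4. Increase the counter of the rule. If it now exceeds $A_q$, reset the counter and all contents of the rule, and increase its rank by one.

In its initial state, a predictor returns $0$ on every face. Set

$$l=\lceil\log_2s\rceil,\quad\gamma=\frac1{8l},\quad d^*=5l^2,\quad r^*=32l^2,\quad T=d^*+r^*,$$

and $W_{d,r}=s(1+\gamma)^d(1-\gamma/2)^r$. For $d\le d^*$ we have

$$W_{d,r}\le2^le^{5l/8}\le2^{2l},\qquad W_{d,r^*}\le2^{2l}e^{-2l}<1.\tag{10}$$

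**Lemma 9.** Let $\Phi$ have length $d\le d^*$, let $r\le r^*$, and put $q=T-d-r$. Suppose that $W(\Phi,D)\le W_{d,r}$. If $\mathcal P(\Phi,q)$ starts in its initial state and is corrected only at faces in $D$, it completes at most $B_q$ corrections.

**Proof.** We use induction on $q$. If $r=r^*$, then $D$ is empty by (10) and Lemma 8. If $d=d^*$, then $d>(2l)^2$, so all jumps in $D$ vanish and the initial predictor is never wrong. Assume now that $d<d^*$ and $r<r^*$.

Start with $D_0=D$. Suppose that a known function cuts $D_{i-1}$ with $w^++w^->\gamma W_{d,r}$. By Lemma 8, one of its sides $a_i$ satisfies

$$W(\Phi,D_{i-1}\cap a_i)\le W_{d,r+1}.\tag{11}$$

Let $D_i$ be the part of $D_{i-1}$ on the other side. No function is used twice, so the process ends at some $D_p$ with $p\le M$. Every $h$ that cuts $D_p$ then satisfies

$$W\big((\Phi,h),D_p\cap\{h=0\}\big)\le W_{d+1,r}.\tag{12}$$

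We claim, by induction on $i$, that the rank of the rule of $a_i$ never exceeds $i$. When the rule reaches rank $i$, its copy is in the initial state. The rules of $a_1,\dots,a_{i-1}$ have smaller ranks, so from then on it is used only at faces in $D_{i-1}\cap a_i$. By (11) and the induction on $q$, its counter stays at most $B_{q-1}\le A_q$. This proves the claim.

Likewise, once the segment rule has rank $p+1$, it is used only at faces in $D_p$, and its anchor lies there too. By Lemma 7, each $g_i$ cuts $D_p$, and $E_i\subset D_p\cap\{g_i=0\}$. By (12), each of its copies completes at most $B_{q-1}$ corrections. Its counter is thus at most $1+MB_{q-1}=A_q$, and its rank never exceeds $p+1$.

The segment rule always applies, so every rule that is used has rank at most $M+1$. There are at most $2M+1$ rules, and each completes at most $A_q+1$ corrections at each rank. The total is at most $B_q$. ∎

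### 5.4 Complexity analysis

**Theorem 4.** Under Assumption 1, a deterministic algorithm that uses only values of $f$ and counterexamples finds an error-free lattice expression. It receives at most

$$M\,(13M^3)^{37\lceil\log_2s\rceil^2}$$

counterexamples. Its running time, its number of samples and the size of its output are $M^{O(\log^2s)}\,\mathrm{poly}(n,b)$.

**Proof.** Start with one local law. For the current list $\mathcal L$, run $\mathcal P(\emptyset,T)$. Let $C(\pi)=1$ exactly when $\pi$ is realizable and the prediction for its face is $1$. Submit the expression (4) for this classifier.

By Lemma 5, a counterexample gives a new law or a point $z$ with $C(\pi(z))\ne\lambda(z)$. In the second case, let $G$ be the face with pattern $\pi(z)$, and sample $z_G$. If $z$ and $z_G$ have different labels, they form a conflict. Otherwise the prediction differs from $J_\emptyset(G)=\lambda(z)$, and we correct it.

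Any conflict, including one that aborts a correction, gives a new law by Lemma 4. Whenever a law is added, restart the predictor.

Since $W(\emptyset,Z)\le s$, Lemma 9 allows at most $B_T$ completed corrections for each list. There are at most $M$ lists, and each receives at most $B_T+1$ counterexamples. This gives the stated count, so the process ends with an error-free expression.

The predictor consists of $M^{O(T)}$ copies. A prediction or correction takes time $M^{O(T)}\mathrm{poly}(n,b)$, and each measured jump needs at most $2^T$ samples. These sample points are computed from sign vectors and local laws, so their bit lengths remain polynomial. With the state of the predictor fixed, $C$ has a circuit of size $M^{O(T)}\mathrm{poly}(n,b)$, constructible within such a bound. Lemma 3 completes the proof. ∎

The validation argument of Corollary 1 applies here too, with the larger bound on the number of tested expressions.

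**Remark 2.** Dropping the conjunctive half of Assumption 1 would require a major advance in Boolean learning. Let $\psi$ be a disjunctive normal form on $\{\pm1\}^n$, and let $q(x)$ be its max–min version in the literals $\pm x_i$. On $[-3,3]^n$, put

$$f(x)=\max\big\{0,\ \min\{1,q(x)\},\ \max_i\min\{1,2-|x_i|\}\big\}.$$

This function has $O(n)$ local laws and a disjunctive expression with only $n+1$ more terms than $\psi$. It equals $1$ if some $|x_i|\le1$. Elsewhere it is determined by $x$ and $\psi(\operatorname{sign}x)$, and on $\{\pm3\}^n$ it reproduces $\psi$. A one-sided Theorem 4 would thus learn all disjunctive normal forms from queries in quasi-polynomial time, which is far beyond the bounds in [27].

## 6 Conclusions and future work

The number of distinct affine laws determines the size of the smallest error-free lattice expression of a linear MPC controller, up to a polynomial in that number and the problem data. Such an expression can be found by re-sampling in polynomial time, with fewer counterexamples than there are laws. Nesting and auxiliary literals are necessary for this, and so is validation unless $\mathrm P=\mathrm{NP}$. From samples alone, quasi-polynomial time suffices when both two-level expressions can be short.

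These are complexity results, and no simulations were performed. The expression of Theorem 1 contains a compiled solver, so it is not claimed to be faster online than solving the QP. The number $M$ can also be large. Natural next steps are to find small classifiers for particular plants, which Lemma 3 turns directly into lattice expressions, and to decide whether Theorem 4 holds in polynomial time or with a two-level output.
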